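# Optimal quantum query complexity of the guided line gap problem, and Heisenberg scaling at exceptional points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue of a non-Hermitian matrix nearest to a reference line determines relaxation rates and stability margins. Consider a block-encoded matrix with Jordan condition number at most $K$, Jordan blocks of size at most a constant $m$, and line gap at least $\varepsilon$. Suppose one guiding state has overlap at least $\gamma$ with a right eigenvector attaining the gap. We solve the line gap problem to accuracy $\varepsilon$, with constant failure probability, using $O(K/(\gamma\varepsilon^m))$ queries and $\tilde O(1/\gamma)$ state preparations. The best earlier query bound was $\tilde O(K^2/(\gamma\varepsilon^{2m}))$, under a related guiding assumption. Our query count is optimal up to a constant factor when $K$ and $1/\gamma$ exceed a constant and $1/\varepsilon$ exceeds a power of $\log K$. If the guided eigenvector is known to start a Jordan chain of length $k$, then $O(K^4/(\gamma^2\varepsilon^{m-k+1}))$ queries suffice, and this power of $\varepsilon$ is optimal. In particular, a gap attained at an exceptional point of maximal order ($k=m$) can be found with Heisenberg scaling.

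---

Non-Hermitian matrices generate the dynamics of open quantum systems, of waves with gain and loss, and of Markov processes [1]. The distance from their spectrum to a line in the complex plane distinguishes topological phases [2]. For a Liouvillian it is the asymptotic decay rate. Computing this distance is harder than computing a ground-state energy: the relevant eigenvalue can lie anywhere along the line, the eigenvectors need not be orthogonal, and at an exceptional point they merge into a Jordan block.

Zhang, Zhang, He and Yuan [3] gave a general quantum algorithm for this problem, which tests the smallest singular value of $A-\mu$ on a fine grid of points $\mu$. Lin and Shang [4] reduced its query count and asked for lower bounds. Other non-Hermitian eigensolvers need a real spectrum and a nearly exact eigenstate [5], eigenvalues on a known curve [6], or an input with few spectral components [7]. Spectral projectors are available when a contour avoids the spectrum [8], and stability can be tested without a guiding state at a cost that grows with the dimension [9]. For guided Hermitian ground-state energies the complexity is $\Theta(1/(\gamma\varepsilon))$ [10, 11]. To our knowledge, no tight bound was known for the non-Hermitian line gap.

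Here we obtain one. We build a detector whose resolution does not degrade with $K$ and which examines an entire strip for the worst-case price of one point. Adding a register for Jordan chains then shows that a longer Jordan block at the target lowers the power of $1/\varepsilon$. The table compares the bounds; the guiding assumptions are compared after Problem 1.

| | Block-encoding queries | State preparations |
|---|---|---|
| Zhang et al. [3] | $\tilde O(K^3\gamma^{-1}\varepsilon^{-(3m-1)})$ | $\tilde O(K^2\gamma^{-1}\varepsilon^{-(2m-1)})$ |
| Lin and Shang [4] | $\tilde O(K^2\gamma^{-1}\varepsilon^{-2m})$ | $\tilde O(K^2\gamma^{-1}\varepsilon^{-(2m-1)})$ |
| Theorem 1 | $O(K\gamma^{-1}\varepsilon^{-m})$ | $\tilde O(\gamma^{-1})$ |
| Theorem 2 (chain of length $k$) | $O(K^4\gamma^{-2}\varepsilon^{-(m-k+1)})$ | $\tilde O(K\gamma^{-1})$ |
| Theorem 3 (in its stated range) | $\Omega(K\gamma^{-1}\varepsilon^{-(m-k+1)})$ | $\Omega(\gamma^{-1})$ |

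***Eigenvalue problems.*** Let $A\in\mathbb C^{N\times N}$, with $N=2^n$, be given by an exact block encoding $\mathscr O_A$, so that $\|A\|\le1$. A unitary $\mathscr P$ prepares a state $\psi$. Inverse and controlled calls are allowed, and the two circuits have $C_{\rm be}$ and $C_{\rm sp}$ gates.

Write $J_p$ for the nilpotent block on $\mathbb C^p$, with $J_pe_1=0$ and $J_pe_i=e_{i-1}$. We assume that $A=P\Lambda P^{-1}$, where $\|P\|\|P^{-1}\|\le K$ and $\Lambda$ is a direct sum of blocks $\mu+J_p$ with $p\le m$. As in Ref. [3], the reference line is the real axis. Eigenvalues on the line are allowed and are ignored.

**Problem 1.** *Let $g$ be the smallest nonzero value of $|\operatorname{Im}\lambda|$ over the eigenvalues of $A$. We are given $m$, $K$ and $\gamma,\varepsilon\in(0,1)$. It is promised that $g\ge\varepsilon$, and that $|\langle v,\psi\rangle|\ge\gamma$ for a unit vector $v$ with $Av=\lambda_\star v$ and $|\operatorname{Im}\lambda_\star|=g$. Output a point $z$ within $\varepsilon$ of a nonreal eigenvalue, such that $\big||\operatorname{Im}z|-g\big|\le\varepsilon$.*

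This eigenvector overlap is the hypothesis of the decision problem in Ref. [3] (Problem 2 there). The line gap algorithms of Refs. [3, 4] instead require, at each queried $\mu$, a state overlapping the low singular subspace of $A-\mu$. If one state does so for all $\mu$ and all thresholds, then our promise follows: take $\mu=\lambda_\star$ and a threshold below the least nonzero singular value. We do not treat the variant in which a different state is supplied for each $\mu$.

Throughout, $m$ and the failure probability $\delta\in(0,1)$ are fixed. Implied constants may depend on them and on nothing else. The notation $\tilde O$ hides powers of $\log(2K/(\gamma\varepsilon))$.

**Theorem 1.** *Problem 1 can be solved with probability at least $1-\delta$ using*
$$Q=O\!\left(\frac{K}{\gamma\,\varepsilon^{m}}\right)$$
*calls to $\mathscr O_A$ and $Q_{\rm sp}=O(\gamma^{-1}\log^4 (2K/(\gamma\varepsilon)))$ calls to $\mathscr P$. The gate count is $\tilde O(Q(C_{\rm be}+n)+Q_{\rm sp}C_{\rm sp})$.*

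For diagonalizable matrices this replaces the $\tilde O(K^3/(\gamma\varepsilon^2))$ queries of Ref. [3] by $O(K/(\gamma\varepsilon))$. No separation between eigenvalues is assumed.

Say that $v$ *starts a chain of length $k$* if it lies in the range of $(A-\lambda_\star)^{k-1}$. This is automatic for $k=1$. It holds whenever all Jordan blocks at $\lambda_\star$ have size at least $k$. Put $\nu=m-k+1$.

**Theorem 2.** *Suppose also that $v$ starts a chain of a known length $k\le m$. Then the conclusions of Theorem 1 hold with*
$$Q=O\!\left(\frac{K^4}{\gamma^2\,\varepsilon^{\nu}}\right),\qquad Q_{\rm sp}=O\!\left(\frac K\gamma\log^4\frac{2K}{\gamma\varepsilon}\right).$$

***Sharp quantum eigenvalue detector.*** Fix $0<w\le b\le1$ and set $r=w/8$. We want to examine the band $b\le|\operatorname{Im}z|\le b+w$. Take as centres $z_j$, $j\in S$, the points
$$\tfrac r2\,p\pm \mathrm i\left(b+\tfrac r2\,p'\right),\qquad p,p'\in\mathbb Z,\quad |p|\le\lceil2/r\rceil,\quad 0\le p'\le16 .$$
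They lie in the band and have two further properties.

- **(G1)** Every eigenvalue in the band is within $r/2$ of a centre.
- **(G2)** A disk of radius $\rho\ge r$ contains $O(\rho/r)$ centres, and $|S|=O(1/r)$.

Call a centre *far* if its distance from the spectrum is at least $2r$.

To centre $j$ attach the space $\mathcal X_j=|j\rangle\otimes\mathbb C^L\otimes\mathbb C^k\otimes\mathbb C^N$, where $k=1$ for Theorem 1. Define
$$M_j=A-z_j-rJ_L-J_k^\dagger,\qquad E_jx=|j\rangle\otimes e_1\otimes e_1\otimes x, \tag{1}$$
with each matrix acting on its own register. The direct sum $M=\bigoplus_jM_j$ has a block encoding with normalization $O(1)$ that uses one call to $\mathscr O_A$.

The shift $J_L$ is included because its pseudospectrum fills a disk [12]. Explicitly, $\chi_p(\omega)=\sum_{l=1}^p\omega^{l-1}e_l$ satisfies
$$(J_p-\omega)\chi_p(\omega)=-\omega^pe_p. \tag{2}$$
The term $J_k^\dagger$ imposes the equations of a Jordan chain. The idea that prescribing Jordan structure stabilizes a defective eigenvalue is due to Kahan and to Zeng [13].

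Let $t\ge1$ be a query budget, and set $L=\lceil\log_2t\rceil+1$. Put $\beta=\gamma/2$ for Theorem 1 and $\beta=\gamma/(2\sqrt k\,K)$ for Theorem 2.

**Lemma 1.** *If $b\le g\le b+w$, then some $\mathcal X_j$ contains a unit vector $X$ with $\|MX\|\le1/t$ and $|\langle X,E_j\psi\rangle|\ge\beta$.*

False detections are governed by the *leakage* of a set $S_0\subseteq S$,
$$h(S_0)=\Big\|\sum_{j\in S_0}E_j^\dagger\,(I+t^2M^\dagger M)^{-1}E_j\Big\|. \tag{3}$$

**Lemma 2.** *Let $S_0$ be the set of far centres. If $k=1$, then $h(S_0)=O(K^2/(t^2r^{2m}))$. For every $k\le m$, $h(S_0)=O(K^2/(t\,r^{\nu}))$.*

No factor $|S|$ appears in these bounds. The same similarity $P$ serves all centres, and each Jordan block is close to only a few of them. The next lemma turns a leakage bound into an algorithm. It applies to any block-diagonal $M$ encoded with normalization $O(1)$.

**Lemma 3.** *Fix $\delta_0\in(0,1)$. There is a constant $c_0>0$ such that, for $\beta\in(0,1]$ and $t\ge\sqrt{|S|}/\beta$, a quantum algorithm makes $O(t)$ calls to the encoding of $M$ and $O(\beta^{-1}\log^2 2t)$ calls to $\mathscr P$, and returns an index in $S$ or the symbol $\bot$, with these guarantees.*

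1. *For every $S_0$ with $h(S_0)\le c_0\beta^2$, the output lies in $S_0$ with probability at most $\delta_0$.*
2. *If a vector as in Lemma 1 exists, the output is $\bot$ with probability at most $\delta_0$.*

The three lemmas are proved in the End Matter. Take $\delta_0=\delta/4$ and, for a sufficiently large constant $C$,
$$t=\frac{CK}{\gamma r^m}\quad\text{(Theorem 1)},\qquad t=\frac{CK^4}{\gamma^2r^\nu}\quad\text{(Theorem 2)}. \tag{4}$$
Then $t\ge\sqrt{|S|}/\beta$ by (G2), and the far centres have leakage at most $c_0\beta^2$ by Lemma 2.

Call the resulting algorithm $\mathrm{Det}(b,w)$. It returns a far centre with probability at most $\delta/4$. If $g\in[b,b+w]$, it returns $\bot$ with probability at most $\delta/4$. Its outer and inner radii, $2r$ and $r/2$, have ratio $4$. The corresponding ratio for the fuzzy detector of Ref. [3] is $2K$ when $m=1$.

***Divide-and-conquer search with the detector.*** We now prove Theorems 1 and 2. We use the two-stage range search of Ref. [3], together with the standard device of repeating cheap tests more often than expensive ones [14].

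A *test* of $(b,w)$ runs $\mathrm{Det}(b,w)$ a total of $O(\log(4w/\varepsilon))$ times. It answers Yes if most runs return a centre. By a Chernoff bound, the following hold except with probability $\delta\varepsilon/(20w)$:

- No implies $g\notin[b,b+w]$.
- Yes implies that some centre is not far.

A centre that is not far is within $w/4$ of an eigenvalue, which is nonreal because $w\le b$. So Yes implies $g\le b+5w/4$.

The search proceeds as follows, and aborts if $b$ ever exceeds $1$.

1. Test $(b,b)$ for $b=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until the answer is Yes. Then $g\in[b,b+\Delta]$ with $\Delta=5b/4$.
2. While $\Delta>\varepsilon$, test $(b,\Delta/2)$. On No, replace $(b,\Delta)$ by $(b+\Delta/2,\Delta/2)$. On Yes, replace it by $(b,5\Delta/8)$. Both updates keep $g\in[b,b+\Delta]$.
3. Run $\mathrm{Det}(b,\varepsilon)$ once and output the centre it returns.

Every tested width satisfies $\varepsilon/2<w\le b$. The widths double in stage 1 and shrink by a factor of at most $5/8$ in stage 2. Hence $\sum\varepsilon/w\le2+16/3<8$, and all tests are correct except with probability $\delta/2$.

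Suppose they are correct. Except with a further probability $\delta/2$, stage 3 returns a centre $z$ that is not far. This point is within $\varepsilon/4$ of a nonreal eigenvalue, and both $|\operatorname{Im}z|$ and $g$ lie in $[b,b+\varepsilon]$. It therefore solves Problem 1.

Let $t_\varepsilon$ be the budget (4) at width $\varepsilon$. The number of queries is
$$O(t_\varepsilon)\Big(1+\sum_w(\varepsilon/w)^{\nu}\log(4w/\varepsilon)\Big)=O(t_\varepsilon).$$
There are $O(\log^2(2/\varepsilon))$ runs of the detector, which gives the bounds on $Q_{\rm sp}$. In the implementation of Lemma 3, each call to $\mathscr O_A$ comes with $\tilde O(C_{\rm be}+n)$ further gates, apart from the calls to $\mathscr P$. These gates perform shifts, uniform superpositions, multiplication by $z_j$, and reflections about zero states. This gives the gate counts. ∎

***Query hardness and optimality.*** Neither the cost in Theorem 1 nor the power of $\varepsilon$ in Theorem 2 can be improved.

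**Theorem 3.** *For $1\le k\le m$ there is $c>0$ such that the following holds whenever $K\ge1/c$, $\gamma\le c$ and $\varepsilon\le c(\log_2K)^{1-2m}$. Consider an algorithm that solves Problem 1 with probability at least $2/3$, for all oracles satisfying its promises with a chain of length $k$.*

*(a) In some dimension $N=\mathrm{poly}(K/(\gamma\varepsilon))$, it makes $\Omega(K/(\gamma\varepsilon^{\nu}))$ calls to $\mathscr O_A$, however often it calls $\mathscr P$.*

*(b) If its number of calls to $\mathscr O_A$ is bounded independently of $N$, it makes $\Omega(1/\gamma)$ calls to $\mathscr P$.*

The proof is in the End Matter. A block of size $m$ contains an approximate chain of length $k$ for an eigenvalue displaced by about $\varepsilon$, with residual $O(\varepsilon^\nu)$. Nonreciprocal hopping divides this residual by $K$. A perturbation of size $O(\gamma\varepsilon^\nu/K)$ then makes a hidden eigenvector overlap the guiding state.

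***Applications.*** First, let $\mathcal L$ be a vectorized Liouvillian encoded with normalization $\alpha$, and suppose $A=\mathrm i\mathcal L/\alpha$ satisfies the promises of Problem 1 at accuracy $\varepsilon/\alpha$. Steady states lie on the reference line and are ignored. Theorem 1 estimates the Liouvillian gap to accuracy $\varepsilon$ with $O(K\gamma^{-1}(\alpha/\varepsilon)^m)$ queries. If the guided slowest mode is known to start a chain of length $m$, Theorem 2 needs $O(K^4\gamma^{-2}\alpha/\varepsilon)$ queries.

Second, the upper bounds use the geometry only through (G1), (G2), and the fact that $|\operatorname{Im}z|$ is 1-Lipschitz. Replace this function by $\big||z-z_0|-R\big|$ with $|z_0|,R\le1$. Place the centres at spacing $\Theta(r)$ on $O(1)$ concentric circles in the band, and allow $b\le2$. Theorems 1 and 2 then hold unchanged. The case $R=0$ is the point gap. The case $z_0=0$, $R=1/\alpha$ gives the absolute gap of a stochastic matrix encoded with normalization $\alpha$. Both problems were also studied in Ref. [3].

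***Discussions.*** In the range of Theorem 3, the guided line gap problem has query complexity $\Theta(K/(\gamma\varepsilon^m))$. With a chain of length $k$, its precision exponent is exactly $m-k+1$.

Theorem 2 is consistent with the fact that a perturbation of size $\eta$ can split an exceptional point by $\eta^{1/m}$. The theorem estimates an eigenvalue of the matrix that satisfies the promise. An oracle error much smaller than $1/Q$ barely changes the output distribution, so the answer still refers to that matrix.

Three questions remain open. For $k\ge2$, our upper and lower bounds differ in $K$ and $\gamma$. We have not optimized the dependence on $m$. Finally, taking a median estimates $g$ with overhead $O(\log(1/\delta))$ for subconstant $\delta$, but we have not proved such an overhead for the real part of the eigenvalue.

## End Matter

***Proof of Lemma 1.*** We first find vectors $v_1=v,v_2,\dots,v_k$ with $(A-\lambda_\star)v_i=v_{i-1}$ for $i\ge2$ and $\|v_i\|\le K$. The vector $P^{-1}v$ is a combination of the first basis vectors of those blocks at $\lambda_\star$ that have size at least $k$. Take the same combination of their $i$th basis vectors, which has the same norm, and apply $P$.

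The vector $\hat v=\sum_ie_i\otimes v_i$ satisfies $(A-J_k^\dagger)\hat v=\lambda_\star\hat v$. Its norm is $1$ if $k=1$, and at most $\sqrt kK$ in general.

By (G1), choose $j$ so that $\omega=(\lambda_\star-z_j)/r$ has $|\omega|\le1/2$. Equation (2) gives
$$M_j\big(\chi_L(\omega)\otimes\hat v\big)=r\omega^L\,e_L\otimes\hat v .$$
Let $X$ be the normalization of $|j\rangle\otimes\chi_L(\omega)\otimes\hat v$. Since $1\le\|\chi_L(\omega)\|\le2$, we get $\|MX\|\le2^{-L}\le1/t$ and $|\langle X,E_j\psi\rangle|\ge\gamma/(2\|\hat v\|)\ge\beta$. ∎

***Proof of Lemma 2.*** *Reduction to one block.* The leakage is the least $h$ such that
$$\Big\|\sum_{j\in S_0}E_j^\dagger X_j\Big\|^2\le h\sum_{j\in S_0}\big(\|X_j\|^2+t^2\|M_jX_j\|^2\big) \tag{5}$$
for all $X_j\in\mathcal X_j$. Substituting $X_j=PX_j'$ shows that the leakage for $A$ is at most $K^2$ times the leakage for $\Lambda$, with the same set $S_0$. For $\Lambda$, the operator in (3) is a direct sum over Jordan blocks.

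It therefore suffices to take a single block $\mu+J_{m'}$, with $m'\le m$, and to bound $\sum_{j\in S_0}h_j$, where $h_j=h(\{j\})$ for that block. Put $d=d_j=|\mu-z_j|$, so that $2r\le d=O(1)$. Then
$$M_j=Z+\mathcal D,\qquad Z=\mu-z_j-rJ_L,\qquad \mathcal D=J_{m'}-J_k^\dagger .$$
The operators $Z$ and $\mathcal D$ act on different registers, and $\|Z\|\le2d$, $\|Z^{-1}\|\le2/d$.

Below, $\rho$ ranges over $2r,4r,8r,\dots$. By (G2), $O(\rho/r)$ centres have $d_j\in[\rho,2\rho)$.

*The case $k=1$.* Here $\mathcal D^m=0$, so $M_j^{-1}=\sum_{i=0}^{m-1}(-\mathcal D)^iZ^{-i-1}$ has norm $O(d^{-m})$. Hence
$$\sum_jh_j=O\Big(\sum_\rho\frac\rho r\,t^{-2}\rho^{-2m}\Big)=O(t^{-2}r^{-2m}).$$

*General $k$.* Give $e_a\in\mathbb C^{m'}$ the weight $m'+1-2a$, and give $e_i\in\mathbb C^k$ the weight $2i-k-1$. With these weights, $J_{m'}$ and $-J_k^\dagger$ are the raising operators of irreducible representations of $\mathfrak{sl}_2$. Thus $\mathcal D$ is the raising operator of their tensor product.

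By complete reducibility and the classification of irreducible $\mathfrak{sl}_2$ representations [15], $\mathbb C^k\otimes\mathbb C^{m'}$ has a basis consisting of strings $f_1,\dots,f_p$, with $p<2m$, such that
$$\mathcal Df_1=0,\qquad\mathcal Df_i=f_{i-1},\qquad f_i\text{ has weight }p+1-2i .$$
This basis depends only on $m'$ and $k$, so passing to it changes norms by constant factors.

Let $x_i,\sigma_i\in\mathbb C^L$ be the coefficients of $X$ and $M_jX$ along one string. They satisfy $\sigma_i=Zx_i+x_{i+1}$, with $x_{p+1}=0$. Solving this recurrence from either end gives
$$x_i=(-Z)^{i-1}x_1+\sum_{l<i}(-Z)^{i-1-l}\sigma_l,\qquad x_i=\sum_{l=i}^p(-1)^{l-i}Z^{-(l-i+1)}\sigma_l. \tag{6}$$

The map $E_j^\dagger$ reads only components with $e_1$ in the register $\mathbb C^k$. These have weight at most $m'-k\le\nu-1$. So $x_i$ contributes to $E_j^\dagger X$ only if $p+1-2i\le\nu-1$. With $s=i-1$, this condition says $p-i+1\le s+\nu$. For such $i$, Eq. (6) gives both
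$$\|x_i\|=O(d^s\|X\|+\|M_jX\|)\quad\text{and}\quad\|x_i\|=O(d^{-s-\nu}\|M_jX\|).$$
Using the better estimate in (5), we obtain
$$h_j=O\Big(t^{-2}+\sum_{s=0}^{2m}\min\{d_j^{2s},\,t^{-2}d_j^{-2s-2\nu}\}\Big).$$

The terms $t^{-2}$ sum to $O(1/(rt^2))=O(1/(tr^\nu))$. For each fixed $s$, put $\theta_\rho=t\rho^{2s+\nu}$. Then
$$\sum_\rho\frac\rho r\min\{\rho^{2s},t^{-2}\rho^{-2s-2\nu}\}=\sum_\rho\frac{\rho^{1-\nu}}{rt}\min\{\theta_\rho,\theta_\rho^{-1}\}\le\frac4{tr^\nu},$$
because $\nu\ge1$ and $\theta_\rho$ at least doubles from one scale to the next. ∎

***Proof of Lemma 3.*** We obtain minimum-norm solutions by projecting onto the kernel of an augmented linear system, following Dalzell [16]. Rescaling part of a system to save state preparations is the block preconditioning of Low and Su [17]; see Ref. [18] for a linear solver that is optimal in both oracles. The sum over centres is analogous to the sum of squared costs in variable-time search [19].

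*One trial.* Let $E=\sum_jE_j$, so that $\|E\|=\sqrt{|S|}\le\beta t$. Let $a$ range over the powers of two up to $a_*$, the least one with $a_*^4\ge8t^2$. Note that $2\le a_*\le4t$. Define
$$G_a(u,y,\xi)=a^2u+at\,M^\dagger y+E\xi,\qquad u,y\in\textstyle\bigoplus_j\mathcal X_j,\quad\xi\in\mathbb C^N .$$
Let $x_a=(u_a,y_a,\xi_a)$ be the minimum-norm solution of $G_ax=E\psi/\beta$, and put $F_a=\|x_a\|^2$.

The subspace
$$\mathcal K_a=\{(\tau,x):\tau\in\mathbb C,\ G_ax=\tau E\psi/\beta\}$$
is the orthogonal sum of the line through $(1,x_a)$ and $0\oplus\ker G_a$. The projection of $(1,0)$ onto it is therefore $(1,x_a)/(1+F_a)$.

A *trial at level $a$* applies this projection to $(1,0)$. On success, it measures which of the four components $\tau,u,y,\xi$ is occupied. If the outcome is $u$ or $y$, it measures $j$ and returns it. Thus it returns an index with probability
$$\pi_a=\frac{\|u_a\|^2+\|y_a\|^2}{(1+F_a)^2}.$$
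The algorithm makes $R=\lceil120\ln(2/\delta_0)\rceil$ independent trials at each level $a=2,4,\dots,a_*$. It outputs the first index returned, or $\bot$ if there is none. We first analyze exact projections.

*Property 1.* Put
$$\Gamma=a^4I+a^2t^2M^\dagger M,\qquad \varphi=(I+E^\dagger\Gamma^{-1}E)^{-1}\psi,\qquad p=\Gamma^{-1}E\varphi/\beta .$$
Then $G_aG_a^\dagger p=(\Gamma+EE^\dagger)p=E\psi/\beta$, so $x_a=G_a^\dagger p$. The part of $(u_a,y_a)$ with index $j$ therefore has squared norm $\beta^{-2}\langle\varphi,E_j^\dagger\Gamma^{-1}E_j\varphi\rangle$.

Since $\|\varphi\|\le1$ and $\Gamma\succeq a^2(I+t^2M^\dagger M)$, a trial returns an index in $S_0$ with probability at most $h(S_0)/(\beta a)^2$. With $c_0=\delta_0/R$, the sum over all trials is at most $\delta_0/3$.

*Property 2.* The vector $X$ lies in a single $\mathcal X_j$, so $\|G_1^\dagger X\|^2=1+t^2\|MX\|^2+\|E^\dagger X\|^2\le3$. Hence
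$$1\le|\langle X,E\psi\rangle|/\beta=|\langle G_1^\dagger X,x_1\rangle|\le\sqrt{3F_1},$$
and $F_1\ge1/3$. At the last level, the solution with $y=\xi=0$ shows that $F_{a_*}\le t^2/a_*^4\le1/8$.

The vector $(4u_a,2y_a,\xi_a)$ solves the equation at level $a/2$. Therefore $F_{a/2}\le F_a+15(\|u_a\|^2+\|y_a\|^2)$. The function $f(F)=F/(1+F)$ is increasing and concave, with derivative $(1+F)^{-2}$, so
$$f(F_{a/2})\le f(F_a)+15\pi_a .$$
Summing over the levels gives $\sum_{a\ge2}\pi_a\ge(1/4-1/8)/15=1/120$. The probability of $\bot$ is thus at most $e^{-R/120}\le\delta_0/2$.

*Implementation by QSVT.* We use two known facts about a matrix block-encoded with normalization one.

- **(Q1)** A real odd polynomial bounded by $1$ on $[-1,1]$ can be applied to its singular values, with a number of calls linear in the degree [20].
- **(Q2)** If its nonzero singular values are at least $\theta$, the projector onto its kernel can be block-encoded within error $\eta\le1/2$ using $O(\theta^{-1}\log(1/\eta))$ calls [20, 21].

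Fix $a$, write $G=G_a$, and define
$$\tilde G=(a^2I,\ atM^\dagger,\ E/\beta),\qquad V(\tau,u,y,\xi)=(u,\ y,\ \beta\xi-\tau\psi).$$
Then $\tilde GV=(-E\psi/\beta,\ G)$ has kernel $\mathcal K_a$. The matrix $\tilde G$ has an encoding with normalization $\alpha=\Theta(at)$ that uses one call to $M$ and none to $\mathscr P$. The matrix $V$ has an encoding with normalization $O(1)$ that uses one call to $\mathscr P$. Moreover,
$$\tilde GVV^\dagger\tilde G^\dagger\succeq GG^\dagger,\qquad GG^\dagger\succeq a^4I,\qquad GG^\dagger\succeq\beta^2\tilde G\tilde G^\dagger. \tag{7}$$

If $\alpha/a^2\le1/\beta$, apply (Q2) directly to the encoding of $\tilde GV$. By (7), we may take $\theta=\Omega(a^2/\alpha)$.

Otherwise choose an odd integer $d$ with $\beta\alpha/a^2\le d\le3\beta\alpha/a^2$. With $T_d$ the Chebyshev polynomial, let
$$q(x)=\frac1{2d}\int_0^x\frac{T_d(s)^2}{s^2}\,\mathrm ds .$$
This is an increasing odd polynomial of degree $2d-1$. On $[0,1]$ we have $|T_d(s)|=|\sin(d\arcsin s)|\le\min\{1,ds\}$, and $|T_d(s)|\ge2ds/\pi$ for $s\le1/d$. It follows that
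$$\tfrac15\min\{1,dx\}\le q(x)\le1\qquad(0\le x\le1).$$

Applying (Q1) to $\tilde G/\alpha$ encodes $W\tilde G$, where $W$ is a positive definite function of $\tilde G\tilde G^\dagger$. By the lower bound on $q$ and by (7),
$$W^{-2}\preceq25\big(\tilde G\tilde G^\dagger+\alpha^2d^{-2}I\big)\preceq50\,\beta^{-2}GG^\dagger .$$
So $W\tilde GV$ has kernel $\mathcal K_a$, and its nonzero singular values are at least $\beta/\sqrt{50}$. Apply (Q2) to it. Each use costs $O(d)$ calls to $M$ and one call to $\mathscr P$.

In both cases, a trial with projection error $\eta$ costs $O((t/a)\log(1/\eta))$ calls to $M$ and $O(\beta^{-1}\log(1/\eta))$ calls to $\mathscr P$. Its output distribution is within $2\eta$ of the ideal one in total variation.

Choose $\eta=\delta_0/(8Ra)$. The total error is at most $\delta_0/4$, so both properties hold. Summing the costs over the levels gives $O(t)$ and $O(\beta^{-1}\log^22t)$. ∎

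***Proof of Theorem 3.*** We first measure gaps from the imaginary axis, and rescale at the end. Let $d=36\varepsilon$. Let $\kappa=2^\ell$ be the largest power of two with $4\cdot12^{m-1}\kappa\le K$. For small $c$ we have $1\le\ell\le\log_2K$ and $d\le1/2$.

*A nonreciprocal ring.* Let $U$ be the cyclic shift on $4\ell$ sites, and let $u$ be the uniform unit vector. Fix an arc $I$ of $\ell$ sites. Let $D$ be diagonal, with entry $2^{-\min\{\ell,\,\operatorname{dist}(x,I)\}}$ at site $x$. Then $\|DUD^{-1}\|\le2$ and $\|Du\|\ge1/2$, and at least $\ell$ entries of $D$ equal $1/\kappa$. Conjugation by $D$ is an imaginary gauge transformation of Hatano–Nelson type [22]. Define
$$B=(1-DUD^{-1})\otimes 1+1\otimes(2d+J_m),\qquad\psi=\frac{Du}{\|Du\|}\otimes e_1 .$$
The matrix $B$ has norm at most $5$, Jordan blocks of size $m$, and Jordan condition number at most $\kappa$. Its eigenvalues have real part at least $2d$. The state $\psi$ has eigenvalue $2d$ and starts a chain of length $m$.

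*An approximate chain at $d$.* On $m\times k$ matrices, put $\mathcal DX=J_mX-XJ_k$, so that $\mathcal D^{2m-1}=0$. Let $X_0$ have columns $\chi_m^{(i)}(-d)/i!$ for $0\le i<k$. Its top left entry is $1$, and $\|X_0\|=O(1)$. Differentiating (2) $i$ times shows that $R_0=(d+\mathcal D)X_0$ has columns $-\binom mi(-d)^{m-i}e_m$. Hence $\|R_0\|=O(d^\nu)$.

Let $u_-$ equal $4u$ on $\ell$ of the sites where $D=1/\kappa$, and zero elsewhere. Then $\|u_-\|=2$ and $u_--u\perp u$. On $u^\perp$, the normal matrix $1-U+d$ has an inverse of norm at most $1/(2\sin(\pi/4\ell))\le\ell$. Expanding in powers of the nilpotent operator $\mathcal D$ gives
$$Y:=(1-U+d+\mathcal D)^{-1}\big[(u_--u)\otimes R_0\big],\qquad\|Y\|=O(\ell^{2m-1}d^\nu).$$
So $\|Y\|\le1/4$ for small $c$.

Regard $X=(D\otimes1)(u\otimes X_0+Y)$ as a matrix with $k$ columns. It satisfies $\|X\|=O(1)$ and
$$|\langle\psi,Xe_1\rangle|\ge\|Du\|-\|Y\|\ge\tfrac14,\qquad BX-X(d+J_k)=\kappa^{-1}u_-\otimes R_0. \tag{8}$$

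*The instances.* Let $A_0$ be the direct sum of $B$ and $n'$ copies of $2d+J_k$. Pad it with scalar blocks $2d$ until the dimension is a power of two. Let $A_j'$ be obtained by changing the $j$th copy to $d+J_k$, and let $\iota_j$ embed $\mathbb C^k$ as that copy. Define
$$\Theta_j=1+8\gamma X\iota_j^\dagger,\qquad A_j=\Theta_jA_j'\Theta_j^{-1}.$$
For small $c$ we have $8\gamma\|X\|\le1$, and hence $\|\Theta_j^{\pm1}\|\le2$. By (8),
$$\|A_j-A_j'\|=8\gamma\,\|BX-X(d+J_k)\|\le\eta,\qquad\eta=C\gamma d^\nu/\kappa\le1,$$
for a constant $C$.

The vector $\iota_je_1+8\gamma Xe_1$ is an eigenvector of $A_j$ with eigenvalue $d$, and it starts a chain of length $k$. Its norm is at most $\sqrt2$. By (8), its overlap with $\psi$ after normalization is at least $\gamma$.

Now multiply all these matrices by $\mathrm i/12$. Their norms become at most $1/2$. Restoring unit superdiagonals in the Jordan form costs a factor of at most $12^{m-1}$ in the condition number, which therefore stays at most $K$. Thus $A_0$ and every $A_j$ satisfy the promises with the same state $\psi$. Their gaps are $6\varepsilon$ and $3\varepsilon$, so the algorithm must distinguish $A_0$ from each $A_j$.

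*Hybrid argument.* Use the block encodings
$$\mathscr O_A=\begin{pmatrix}A&\sqrt{1-AA^\dagger}\\ \sqrt{1-A^\dagger A}&-A^\dagger\end{pmatrix}.$$
For matrices of norm at most $1/2$, the power series of the square root gives $\|\mathscr O_A-\mathscr O_{A'}\|\le2\|A-A'\|$.

The differences $\mathscr O_{A_j'}-\mathscr O_{A_0}$ have norm at most $2$ and are supported on mutually orthogonal subspaces. Defer all measurements, and suppose the algorithm makes $Q$ queries. By the hybrid argument [23] and Cauchy–Schwarz, the final states for $A_0$ and $A_j'$ are within $2Q/\sqrt{n'}$ of each other for some $j$. Passing from $A_j'$ to $A_j$ adds at most $2Q\eta$.

Success on both inputs requires a distance of at least $1/3$. Taking $n'=\lceil\eta^{-2}\rceil$ gives $Q\ge1/(12\eta)=\Omega(K/(\gamma\varepsilon^\nu))$. This proves (a).

For (b), use $A_j'$ with the guiding state $\sqrt{1-\gamma^2}\,\psi+\gamma\,\iota_je_1$. This is a valid instance with gap $3\varepsilon$. Its state can be prepared by a unitary within $2\gamma$ of $\mathscr P$. The same argument gives $2Q/\sqrt{n'}+2\gamma Q_{\rm sp}\ge1/3$. Taking $n'$ large proves (b). ∎

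## References

[1] Y. Ashida, Z. Gong and M. Ueda, *Non-Hermitian physics*, Adv. Phys. **69**, 249 (2020).

[2] K. Kawabata, K. Shiozaki, M. Ueda and M. Sato, *Symmetry and topology in non-Hermitian physics*, Phys. Rev. X **9**, 041015 (2019).

[3] X.-M. Zhang, Y. Zhang, W. He and X. Yuan, *Exponential quantum advantages for practical non-Hermitian eigenproblems*, Phys. Rev. Lett. **135**, 140601 (2025), arXiv:2401.12091.

[4] H. Lin and Y. Shang, *Quantum eigensolver for non-normal matrices via ground state energy estimation*, arXiv:2502.18119, Theorem 5 and Section 7.

[5] G. H. Low and Y. Su, *Quantum eigenvalue processing*, FOCS 2024, arXiv:2401.06240.

[6] A. Alase and S. Karuvade, *Resolvent-based quantum phase estimation: Towards estimation of parametrized eigenvalues*, arXiv:2410.04837.

[7] Y. Zhang, Y. Wu and X. Yuan, *Heisenberg-limited quantum eigenvalue estimation for non-normal matrices*, arXiv:2510.19651.

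[8] A. M. Dalzell and Y. Su, *Quantum oblique eigenprojection*, arXiv:2609.40254.

[9] M. Fitzsimmons, M. Serry, M. Kumari and J. Liu, *Quantum query complexity of Hurwitz stability testing*, arXiv:2610.41180.

[10] S. Jeffery and F. Witteveen, *Optimal quantum algorithm for ground-state energy estimation with a guiding state*, arXiv:2608.24494.

[11] N. S. Mande and R. de Wolf, *Tight bounds for quantum phase estimation and related problems*, ESA 2023; R. D. Somma and R. de Wolf, *Optimal lower bound for ground-state energy estimation with a guiding state*, arXiv:2608.24493.

[12] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).

[13] W. Kahan, *Conserving confluence curbs ill-condition*, technical report, University of California, Berkeley (1972); Z. Zeng, *Sensitivity and computation of a defective eigenvalue*, arXiv:2103.03185.

[14] B. L. Higgins et al., *Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements*, New J. Phys. **11**, 073023 (2009).

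[15] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory* (Springer, 1972), Sections 6.3 and 7.2.

[16] A. M. Dalzell, *A shortcut to an optimal quantum linear system solver*, arXiv:2406.12086.

[17] G. H. Low and Y. Su, *Quantum linear system algorithm with optimal queries to initial state preparation*, arXiv:2410.18178.

[18] M. Gao, Z. Ji and C. Liu, *Simultaneously query-optimal quantum linear-system algorithm*, arXiv:2609.33686.

[19] A. Ambainis, *Quantum search with variable times*, Theory Comput. Syst. **47**, 786 (2010).

[20] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019, pp. 193–204.

[21] L. Lin and Y. Tong, *Optimal polynomial based quantum eigenstate filtering with application to solving quantum linear systems*, Quantum **4**, 361 (2020).

[22] N. Hatano and D. R. Nelson, *Localization transitions in non-Hermitian quantum mechanics*, Phys. Rev. Lett. **77**, 570 (1996).

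[23] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. **26**, 1510 (1997).
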